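# The Two Losses in Learning Abduction Multiply: A Tight Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a query has an $r$-term $k$-DNF explanation with error $\epsilon$, and we may give up a $\gamma$-fraction of its plausibility. A covering algorithm then achieves error $O(r\log(1/\gamma)\,\epsilon)$. Assuming the Strongish Planted Clique Hypothesis, or a worst-case hypothesis that it implies, we show that this order is optimal for polynomial-time learners that output $k$-DNFs, throughout the range $e^{-\kappa\sqrt r}\le\gamma\le 1/4$. Here $\kappa>0$ depends only on the exponent of the running time and the constants of the hypothesis.

## 1 Introduction

In *abduction*, we are given a condition and look for circumstances that would account for it. Juba (2016) posed this as a learning problem, and Juba, Li and Miller (2017) extended it to examples with missing attributes. The learner receives a query $c$ and random partial examples, and must return a $k$-DNF $h$ with two properties:

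1. *Plausibility:* some term of $h$ is provable on at least a $\mu$-fraction of the examples.
2. *Weak entailment:* among those examples, $\neg c$ is provable on at most an $\epsilon$-fraction.

When an explanation with $r$ terms exists, the algorithm of Juba, Li and Miller nearly preserves plausibility, with slack $\gamma$. At constant confidence, it multiplies the error by $\tilde O(r(\log\log n+\log k+\log\frac1\gamma))$, where $n$ is the number of attributes. For small $r$ this is much better than the $\tilde O(\sqrt{n^k})$ of Zhang, Mathew and Juba (2017). The bound is a product of two losses. A union bound over the terms costs the factor $r$, and greedy covering costs the logarithm. The $\log\log n$ is easily removed (Theorem 4), which leaves $r\log(1/\gamma)$. One might hope that a better algorithm would pay only for the larger of the two losses.

We show that, under a hardness assumption, both must be paid at once. Concretely, assume the Strongish Planted Clique Hypothesis. Then for every exponent $a$ there is a $\kappa>0$ such that no learner running in time $O(n^a)$ achieves error
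$$\kappa\, r\ln(1/\gamma)\,\epsilon,$$
for any $r$ and $\gamma$ with $\ln4\le\ln(1/\gamma)\le\kappa\sqrt r$. The learner may output any number of terms, and the constant in its running time may depend on $r$ and $\gamma$. At the end of this range, the error must grow by a factor of order $r^{3/2}$. Conversely, every constant multiple of $r\ln(1/\gamma)$ is achievable in polynomial time once $r$ is large enough.

The closest lower bounds that we know treat one loss at a time.

- For covering, the logarithm is necessary by Feige (1998). Nearly logarithmic hardness holds even against fixed-parameter algorithms (Guruswami and Ren 2026; Lin and Zheng 2026).
- For unions, Manurangsi, Rubinstein and Schramm (2021) used the same planted clique hypothesis to rule out a factor $o(\sqrt r)$ for choosing $r$ edges with few endpoints. Dinur and Manurangsi (2018) obtained a factor $r^{1-o(1)}$ for the related problem of 2-CSPs on $r$ variables, under exponential time hypotheses.

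Abduction is also a form of Red-Blue Set Cover. Its hardness has been studied in terms of the instance size (Dinur and Safra 2004; Chlamtáč, Makarychev and Vakilian 2023), and those bounds do not determine the dependence on $r$ and $\gamma$.

Our reduction gives each group of terms a random view of a constraint system, as in Dinur and Manurangsi. The main work is to analyze explanations that take many, possibly very similar, terms from each group.

## 2 Preliminaries

### 2.1 Partial Observability

A *partial example* $\rho$ gives each attribute the value $0$, $1$ or $*$ (unobserved). Examples are drawn independently from a masked distribution $M(D)$. We fix an efficient proof system and a knowledge base $KB$. We require that the system is sound, and that it proves any term whose literals are all observed true. For a $k$-DNF $h$, we write
$$P(h)=\Pr[\text{some term of }h\text{ is provable under }\rho],$$
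$$E(h)=\Pr[\text{some term of }h\text{ and also }\neg c\text{ are provable under }\rho].$$

### 2.2 Hardness Assumption

An instance of $\mathrm{GapCSP}(q,\eta)$ has $K$ variables over an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a nonempty set of constraints. The constraints are tables on distinct $q$-element sets of variables, and every variable occurs in equally many of them. The task is to distinguish satisfiable instances from those in which every assignment violates at least an $\eta$-fraction of the constraints.

**Hypothesis 1.** *There are constants $q\ge2$ and $\eta,\xi\in(0,1]$ such that, for every $K_0$, no bounded-error randomized algorithm solves $\mathrm{GapCSP}(q,\eta)$ in time $O(|\Sigma|^{\xi K})$ on all instances with $K\ge K_0$.*

We take the *Strongish Planted Clique Hypothesis* of Manurangsi, Rubinstein and Schramm in the following form. For some constants $\delta_0\in(0,1/2)$ and $\xi_0>0$, no algorithm detects a planted clique of size $\lceil\nu^{\delta_0}\rceil$ in $G(\nu,1/2)$ in time $O(\nu^{\xi_0\ln\nu})$.

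This implies Hypothesis 1 with $q=2$ and $\eta=1/4$. Indeed, take $K=\lceil20\ln\nu\rceil$ disjoint parts of $\lfloor\nu/K\rfloor$ vertices each. Let each variable choose a vertex of its own part, and require adjacency of every pair. With high probability a planted clique meets every part, so the instance is satisfiable. Without the clique, Hoeffding's inequality shows that some assignment satisfies $3/4$ of the pairs with probability at most $\nu^K e^{-K(K-1)/16}=o(1)$.

We avoid relying on ETH or Gap-ETH, since a recent preprint (arXiv:2612.34699) announces a refutation of #ETH, which would refute both. Hypothesis 1 permits dense instances, unbounded alphabets and any fixed arity, and we know of no algorithm that contradicts it. Our reduction itself is unconditional.

### 2.3 Random Arrivals

Give each $i\in[r]$ an independent exponential arrival time of rate 1, and let $J_t$ be the set that has arrived by time $t$. Thus $\Pr[i\in J_t]=1-e^{-t}\le t$. The union of independent copies of $J_t$ and $J_{t'}$ is distributed as $J_{t+t'}$. We write $J+i$ for $J\cup\{i\}$.

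Every absent element arrives at rate 1, so for any function $F$ on subsets of $[r]$,
$$\frac{d}{dt}\,\mathbb E F(J_t)=\sum_i\mathbb E\big[F(J_t+i)-F(J_t)\big].\tag{1}$$
Likewise, let $Q(J,i)$ be a property of an arriving element $i$ and the set $J$ just before it arrives. The expected number of arrivals with this property during $[t_0,t_1]$ is
$$\int_{t_0}^{t_1}\sum_i\Pr[i\notin J_t\text{ and }Q(J_t,i)]\,dt.\tag{2}$$

We also use the following inequality.

**Lemma 2 (Harris 1960).** *Under a product distribution on $\{0,1\}^d$, an increasing event $\mathcal A$ and a decreasing event $\mathcal B$ satisfy $\Pr[\mathcal A\cap\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$.*

## 3 Abduction with Small Explanations

**Definition 3 (Learner).** An *$(r,\gamma,\alpha)$-learner* receives $KB$, a query $c$, parameters $\mu,\epsilon,\delta$, and examples from $M(D)$. Suppose some $r$-term $k$-DNF $h^*$ has $P(h^*)\ge\mu$ and $E(h^*)\le\epsilon P(h^*)$. Then with probability at least $1-\delta$, the learner must return a $k$-DNF $h$ with

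1. $P(h)\ge(1-\gamma)\mu$ *(Plausibility)*,
2. $E(h)\le\alpha\epsilon P(h)$ *(Weak Entailment)*.

We call $\alpha$ the *blow-up*. Throughout, $\gamma\le1/4$ and $\ell=\ln(1/\gamma)$.

The following upper bound is a routine refinement of the algorithm of Juba, Li and Miller. Bounds of the same shape are known for covering with submodular costs (Iyer and Bilmes 2013).

**Theorem 4 (Covering).** *For $1\le s\le r$, there is a learner with blow-up $24\lceil r/s\rceil\ell$ that uses $n^{O(ks)}\,\mathrm{poly}(r,\frac1\mu,\frac1\epsilon,\frac1\gamma,\log\frac1\delta)$ steps and calls to the proof system.*

**Proof.** Let $d=\lceil r/s\rceil$ and $L=\lceil d\ln(4/\gamma)\rceil\le3d\ell$. By Chernoff and union bounds, a polynomial sample ensures the following with probability $1-\delta$. For every $k$-DNF with at most $sL$ terms, the empirical values satisfy
$$|\hat P-P|\le\tfrac\gamma4\max(P,\mu),\qquad|\hat E-E|\le\tfrac12\max(E,\epsilon\mu).$$

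A *block* is a disjunction of at most $s$ terms. For each possible empirical frequency $\zeta$, discard the blocks with $\hat E>\zeta$, and greedily choose $L$ of the others to maximize $\hat P$. Among the resulting formulas with $\hat P\ge(1-\gamma/2)\mu$, return one that minimizes $\hat E/\hat P$.

Consider $\zeta=\hat E(h^*)\le\frac32\epsilon P(h^*)$. The $d$ blocks making up $h^*$ survive. So the greedy formula has $\hat P\ge(1-\gamma/4)\hat P(h^*)\ge(1-\gamma/2)P(h^*)$ and $\hat E\le L\zeta$, and its ratio is at most $2L\epsilon$. The returned $h$ therefore has $P(h)\ge(1-\gamma)\mu$, $\hat P(h)\le2P(h)$, and $E(h)\le\max(2\hat E(h),\epsilon\mu)\le8L\epsilon P(h)$. ∎

### 3.1 Choice of Formulation

Juba, Li and Miller put slack in the promise as well as in the conclusion. This changes $\gamma$ and $\alpha$ only by constant factors.

Our hard instances have an empty knowledge base, $\mu=1/2$, and an $\epsilon$ that does not depend on $n$. The query is a single attribute, and no other attribute is ever masked. Thus the difficulty does not come from theorem proving or from rare events.

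The lower bound has three limits. It concerns learners that output $k$-DNFs, as the task requires. It concerns blow-ups that do not grow with $n$. Finally, it does not show that Theorem 4 is tight when $\ell$ is much larger than $\sqrt r$.

## 4 The Reduction

Fix $q$ and $\eta$, let $\beta=\eta/(4q)$, and fix $0<p\le\beta/16$. Given $k$, $r$ and $\gamma$ with $\ell\le\sqrt{pr}$, put
$$\alpha=\frac{\beta^4\,p\,r\,\ell}{3\cdot10^6},\qquad\epsilon=\frac{\gamma}{100\,k\,2^k(1+\alpha)}.$$
All of these are constants. We now turn an instance of $\mathrm{GapCSP}(q,\eta)$ into an abduction problem.

**Groups and labels.** We call the elements of $[r]$ *groups*. Let $\pi=1-e^{-4p}$. For each variable $v$, independently draw $B_v,W_v\subseteq[r]$. Each group belongs to $B_v$ with probability $\pi$ and to $W_v$ with probability $\pi^{1/q}$, all independently. For a constraint $C$, let $A_C=\bigcap_{v\in C}W_v$. Group $i$ *sees* the variables
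$$S_i=\{v: i\in B_v\cup W_v\}.$$
We call the draw *balanced* if the following hold.

1. Every $|S_i|$ is at most $6p^{1/q}K$.
2. For all $A,B\subseteq[r]$, the fraction of incident pairs $(C,v)$ with $(A_C,B_v)=(A,B)$ is at most $2\Pr[J_{4p}=A]\Pr[J_{4p}=B]$.

The mean of $|S_i|$ is at most $4p^{1/q}K$. The fraction in the second condition has mean half its bound, and redrawing the sets of one variable changes it by at most $q/K$. By the bounded differences inequality, the draw is balanced with probability tending to 1 as $K\to\infty$.

A *label* of group $i$ is an assignment to $S_i$ that satisfies every constraint contained in $S_i$. Labels of different groups are regarded as distinct. For nonempty $J\subseteq[r]$, let $V_J=\bigcap_{i\in J}S_i$. Two labels are *$J$-equivalent* if their groups belong to $J$ and they agree on $V_J$.

Notice that equivalent labels remain equivalent as $J$ grows, and that inequivalent labels may become equivalent. For instance, suppose groups 1 and 2 share exactly the variables $v$ and $v'$, and their labels agree only at $v$. Adding a group that does not see $v'$ makes these labels equivalent.

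**Examples.** There is an attribute $x_u$ for each label $u$. There are also *guards* $y_1,\dots,y_{k-1}$ and the query attribute $c$. The intended terms are
$$\tau_u=y_1\wedge\dots\wedge y_{k-1}\wedge x_u.$$
We draw three kinds of examples.

1. *Positive examples* (probability $1/2$). The guards are 1, and $c$ is true but unobserved. Choose distinct groups $i,j$ uniformly. In each round $z=1,2,\dots$, draw an independent copy $J^z$ of $J_p$, and a uniformly random map $\phi_z$ from assignments on $V_{J^z+i+j}$ to $\{i,j,\text{pass}\}$. A label of group $i$ or $j$ applies $\phi_1,\phi_2,\dots$ to its restrictions, and its *verdict* is the first value other than pass. Set $x_u=1$ exactly when $u$ has a verdict naming its own group.

2. *Exceptions* (probability $1/4$). The guards are 1 and $c=0$. Let $\omega(J)=\frac1p\int_0^p\Pr[J_t=J]\,dt$. For every nonempty $J$, activate each $J$-equivalence class independently with probability $1-e^{-\epsilon\omega(J)}$. Set $x_u=1$ exactly when $u$ lies in some active class.

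3. *Penalties* (probability $1/4$). Here $c=0$. Choose $b\in\{0,\dots,k-1\}$ uniformly. If $b=0$, all guards are 1 and all $x_u$ are 0. Otherwise $y_b=0$, and the other guards and the $x_u$ are uniformly random.

The positive examples combine the random partitions of Lund and Yannakakis (1994) with elimination over several rounds, as in the disjointness protocol of Håstad and Wigderson (2007).

For a set $U$ of labels, let $\mathrm{miss}(U)$ be the probability that a positive example has $x_u=0$ for all $u\in U$. Let $N(J)$ be the number of $J$-equivalence classes that meet $U$, with $N(\emptyset)=0$, and put
$$R(U)=\frac1p\int_0^p\mathbb E N(J_t)\,dt.$$
An exception has $x_u=1$ for some $u\in U$ with probability exactly $1-e^{-\epsilon R(U)}$.

> **Algorithm 1: Deciding GapCSP with a learner**
>
> 1. Draw the sets $B_v,W_v$. Reject if some $|S_i|>6p^{1/q}K$. Otherwise list the labels.
> 2. Run the learner, up to its time bound, on the examples above with empty $KB$, $\mu=1/2$, $\delta=1/10$ and our $\epsilon$. Reject if it returns no $k$-DNF. Otherwise let $U$ be the set of $u$ for which $\tau_u$ is a term of its output.
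> 3. Compute $R(U)$ to within $\alpha/4$. Estimate $\mathrm{miss}(U)$ to within $\gamma/10$, with confidence $0.99$.
> 4. Accept if the two values are at most $5.5\alpha$ and $1.2\gamma$, respectively. Otherwise reject.

**Theorem 5 (Main Theorem).** *With the parameters above, suppose an $(r,\gamma,\alpha)$-learner runs in time $O(n^a)$, where $a\ge1$ and the hidden constant may depend on all the parameters. Then for some $K_0$, $\mathrm{GapCSP}(q,\eta)$ on $K\ge K_0$ variables can be solved in randomized time $O(|\Sigma|^{24ap^{1/q}K})$.*

*Consequently, under Hypothesis 1, for every $a\ge1$ there is a $\kappa>0$ with the following property. For all $k$, $r$ and $\gamma$ with $\ln4\le\ln(1/\gamma)\le\kappa\sqrt r$, no learner running in time $O(n^a)$ has blow-up $\kappa r\ln(1/\gamma)$.*

**Remark.** Under the Strongish Planted Clique Hypothesis we obtain $\kappa=\Omega(1/a^2)$. For fixed $k$ and large $a$ and $r$, Theorem 4 achieves the coefficient $O(1/a)$. The bounds match in $r$ and $\gamma$ on the stated range, but not in $a$.

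### 4.1 Proof of the Main Theorem

**Soundness.** Suppose that the draw is balanced, and that every assignment violates at least an $\eta$-fraction of the constraints. We use these assumptions only through the following claim.

**Claim 6.** *Let $\lambda$ be a partial map that assigns to a set $A\subseteq[r]$ a label of some group in $A$. Let $A,B$ be independent copies of $J_t$, where $t\le4p$. Then*
$$\Pr[\lambda(A)\text{ is undefined}]+\Pr[\lambda(A),\lambda(B)\text{ are defined and not }(A\cup B)\text{-equivalent}]\ge\beta.$$

**Proof of Claim 6.** Call a pair $(A,B)$ *bad* unless $\lambda(A)$ and $\lambda(B)$ are defined and $(A\cup B)$-equivalent. Obtain $A'_C$ from $A_C$, and $B'_v$ from $B_v$, by keeping each element independently with probability $(1-e^{-t})/\pi$. Give each variable $v$ its value in $\lambda(B'_v)$, or an arbitrary value if this label is undefined.

Suppose $(A'_C,B'_v)$ is not bad for any $v\in C$. The label $\lambda(A'_C)$ satisfies $C$, since its group sees all of $C$. It also agrees with our assignment on $C$, since every group in $A'_C\cup B'_v$ sees $v$. So our assignment satisfies $C$.

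It follows that at least an $\eta/q$-fraction of the incident pairs are always bad. By balance, the expected fraction is at most $2\Pr[(A,B)\text{ is bad}]$. This is at most four times the sum in the claim. ∎

Now fix any set $U$ of labels, and let $U_i$ be its labels in group $i$. From here on, a *$J$-class* is a $J$-equivalence class among the labels of $U$.

The number of labels is a poor measure of $U$, because similar labels may share almost all of their exceptions. Instead, for $X\subseteq U_i$, define
$$\psi(X)=\mathbb E\big[\text{number of distinct restrictions of }X\text{ to }V_{J_p+i}\big],\qquad\Psi=\frac1r\sum_i\psi(U_i).$$
We will show that $R(U)=\Omega(pr\Psi)$, while $\mathrm{miss}(U)\ge\frac12e^{-O(\Psi)}$ unless $\Psi=\Omega(\sqrt{pr})$.

Fix an order on the labels. We say that $u\in X\subseteq U_i$ is *first in $X$ at $J$* if it differs on $V_{J+i}$ from every earlier member of $X$. This event is decreasing in $J$, and
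$$\psi(X)=\sum_{u\in X}\Pr[u\text{ is first in }X\text{ at }J_p].$$

**Claim 7.** $R(U)\ge\beta^3pr\Psi/1200$.

The idea is that an arriving label often creates a class or joins two classes, and classes cannot be joined more often than they are created. This accounting is in the spirit of the sampling lemma of Karger, Klein and Tarjan (1995). The comparison between different times is the argument of Bollobás and Thomason (1987).

**Proof of Claim 7.** For $i\notin J$, call a $(J+i)$-class *new* if it contains no $J$-class, and *merging* if it contains at least two. Let $f(t)$ and $g(t)$ be the expected numbers of new and merging classes for $J=J_t$, summed over $i\notin J_t$. Write $\bar N(t)=\mathbb EN(J_t)$ and $R=R(U)$. By (1), $\bar N'\le f-g$.

For $i\in J'$ we have $\Pr[J_t=J'\setminus\{i\}]=\Pr[J_t=J']/(e^t-1)$. Moreover, each $J'$-class is new for at most one $i$. Hence $f(t)\le\bar N(t)/t$. Integrating by parts,
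$$\int_0^p t\,g(t)\,dt\le\int_0^p t\,f(t)\,dt+\int_0^p\bar N(t)\,dt-p\bar N(p)\le2pR.$$
Therefore
$$\int_0^{p/2}t\,\big(f(t)+g(2t)\big)\,dt\le pR+\tfrac14\cdot2pR=\tfrac32\,pR.\tag{3}$$

We now bound this integral from below. Fix $u\in U_i$. Let $\lambda(A)$ be a label of $U$, with group in $A$, that is $(A+i)$-equivalent to $u$, if there is one. If $\lambda(A)$ is undefined, then $i\notin A$ and the class of $u$ is new. If $\lambda(A)$ and $\lambda(B)$ are defined but not $(A\cup B)$-equivalent, then $i\notin A\cup B$ and the $(A\cup B+i)$-class of $u$ is merging. So for $t\le p/2$, Claim 6 gives
$$\Pr[\text{the class of }u\text{ is new for }J_t]+\Pr[\text{the class of }u\text{ is merging for }J_{2t}]\ge\beta.$$

Let $w_u(t)$ be the probability that $u$ is first in $U_i$ at $J_t$. It is positive, since $J_t$ may be empty, and it is nonincreasing in $t$. The first labels of a group lie in distinct classes, so
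$$f(t)+g(2t)\ge\sum_{u\in U}\max\{0,\ \beta-2(1-w_u(2t))\}.\tag{4}$$

Being first is a decreasing event, so $w_u(t+t')\le w_u(t)w_u(t')$. Put $w=w_u(p)$ and $d=\lceil(4/\beta)\ln(e/w)\rceil$. Then
$$w_u(p/d)\ge w^{1/d}\ge1-\beta/4.$$
Thus the summand for $u$ in (4) is at least $\beta/2$ whenever $t\le p/(2d)$. Its contribution to the integral in (3) is at least
$$\frac{\beta p^2}{16d^2}\ge\frac{\beta^3p^2}{400\ln^2(e/w)}\ge\frac{\beta^3p^2w}{800},$$
where we used $w\ln^2(e/w)\le4/e$. Since $\sum_uw_u(p)=r\Psi$, comparison with (3) proves the claim. ∎

Next we turn to plausibility. For $j\ne i$, we say that $u\in U_i$ is *matched by $j$ at $J$* if some label in $U_j$ is $(J+i+j)$-equivalent to $u$. This event is increasing in $J$. The ordered pair $(i,j)$ is *separated* if every $u\in U_i$ is matched by $j$ at $J_{2p}$ with probability at most $1-\beta/2$.

**Claim 8.** *A uniformly random ordered pair of distinct groups fails to be separated with probability at most $40\Psi/(\beta\sqrt{pr})$.*

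**Proof of Claim 8.** Let $b=\lceil\sqrt{pr}\rceil\le2\sqrt{pr}$. Call a class *large* if it has labels from at least $b$ groups, and *small* otherwise. We consider two events.

- A group $i\notin J$ is *special at $J$* if some large $(J+i)$-class contains either no large $J$-class or at least two. Let $\sigma_i(t)$ be the probability of this at $J_t$.
- A group $j\notin J+i$ *touches $i$ at $J$* if some small $(J+i)$-class that meets $U_i$ lies in a $(J+i+j)$-class that meets $U_j$. Let $\theta_{ij}(t)$ be the probability of this at $J_t$.

We first show that both events are rare. Divide each $U_i$ into *atoms* according to the restriction to $V_{J_p+i}$. The expected number of atoms of $U_i$ is $\psi(U_i)$, and these atoms do not depend on the arrival time of $i$. So the groups in $J_{8p}$ have at most $8pr\Psi$ atoms in expectation. From time $p$ on, every class is a union of atoms.

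Follow the $J_t$-classes during $[p,8p]$. Call a large class *original* if it is present at time $p$, or if it appears at an arrival and contains no earlier large class. Classes never split, so the original classes are disjoint. Each contains at least $b$ atoms. A special arrival either creates an original class or joins two large classes, and there are no more such joins than original classes. By (2),
$$\int_p^{8p}\sum_i\sigma_i(t)\,dt\le\frac{16pr\Psi}{b}.\tag{5}$$

Now fix $i$ and follow the $(J_t+i)$-classes. An arrival that touches $i$ increases the number of groups in the class of some atom of $U_i$, from a value below $b$. This happens at most $b$ times for each atom. By (2),
$$\int_p^{8p}\sum_{j\ne i}\theta_{ij}(t)\,dt\le b\,\psi(U_i).\tag{6}$$

Fix $u\in U_i$ and $t\in[2p,4p]$. Let $\lambda(A)$ be a member of a large $A$-class that is $(A+i)$-equivalent to $u$, if there is one. If $\lambda(A)$ is undefined, then either the $(A+i)$-class of $u$ is small or $i$ is special at $A$. If $\lambda(A)$ and $\lambda(B)$ are defined but not $(A\cup B)$-equivalent, they lie in two large $(A\cup B)$-classes that are joined by adding $i$. In that case $i$ is special at $A\cup B$. By Claim 6,
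$$\Pr[\text{the }(J_t+i)\text{-class of }u\text{ is small}]\ge\beta-\sigma_i(t)-\sigma_i(2t).$$

If this class is small, $j\notin J_t$, and $j$ does not touch $i$, then $u$ is not matched by $j$ at $J_t$. It is then not matched at $J_{2p}\subseteq J_t$ either. Since $\Pr[j\in J_t]\le4p\le\beta/4$, averaging over $t$ gives
$$\Pr[u\text{ is not matched by }j\text{ at }J_{2p}]\ge\tfrac34\beta-\Delta_{ij},$$
where
$$\Delta_{ij}=\frac1{2p}\int_{2p}^{4p}\big(\sigma_i(t)+\sigma_i(2t)+\theta_{ij}(t)\big)\,dt.$$

Notice that $\Delta_{ij}$ does not depend on $u$. So $(i,j)$ is separated whenever $\Delta_{ij}\le\beta/4$. By (5) and (6),
$$\mathbb E_{i,j}\,\Delta_{ij}\le\frac{8\Psi}b+\frac{b\Psi}{2p(r-1)}\le\frac{10\Psi}{\sqrt{pr}}.$$
Markov's inequality completes the proof. ∎

**Claim 9.** *If $\Psi\le\beta\sqrt{pr}/320$, then $\mathrm{miss}(U)\ge\frac12e^{-18\Psi/\beta}$.*

**Proof of Claim 9.** Consider the groups $i,j$ chosen by a positive example. By Claim 8, both $(i,j)$ and $(j,i)$ are separated with probability at least $3/4$. By Markov's inequality, $\psi(U_i)+\psi(U_j)\le8\Psi$ with probability at least $3/4$. So at least half of the pairs have both properties. Fix such a pair.

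Let $X_1=U_i$, and let $X_{z+1}$ consist of the members of $X_z$ that are matched by $j$ at $J^z$. Define $Y_z\subseteq U_j$ symmetrically. We show that
$$\mathbb E[\psi(X_{z+1})\mid X_z]\le(1-\beta/2)\,\psi(X_z).\tag{7}$$

Let $J'$ be a fresh copy of $J_p$. For each restriction to $V_{J'+i}$ that occurs in $X_{z+1}$, take the earliest $u\in X_z$ with that restriction. This $u$ is first in $X_z$ at $J'$. It agrees on $V_{J'+i}$ with a label that is matched at $J^z$, so by transitivity it is matched by $j$ at $J^z\cup J'$. The left side of (7) is therefore at most
$$\sum_{u\in X_z}\Pr[u\text{ is first in }X_z\text{ at }J'\text{, and is matched by }j\text{ at }J^z\cup J'].$$
The first event is decreasing in $(J^z,J')$. The second is increasing, and has probability at most $1-\beta/2$ by separation. Lemma 2 now gives (7). The same bound holds for $Y_z$.

Given all the sets $J^z$, prescribe the value of $\phi_z$ on each restriction that occurs in $X_z\cup Y_z$, as follows.

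- If the restriction occurs in both $U_i$ and $U_j$, prescribe pass.
- If it occurs only in $U_i$, prescribe $j$.
- If it occurs only in $U_j$, prescribe $i$.

Let $Z$ be the total number of prescribed values. The set $J^z$ is independent of $X_z$ and $Y_z$, and $V_{J^z+i+j}$ is contained in both $V_{J^z+i}$ and $V_{J^z+j}$. So by (7),
$$\mathbb EZ\le\sum_{z\ge1}\mathbb E[\psi(X_z)+\psi(Y_z)]\le16\Psi/\beta.$$

In particular, $X_z$ and $Y_z$ are eventually empty with probability 1. If all prescriptions are met, then every label of $U_i$ has verdict $j$ and every label of $U_j$ has verdict $i$. In that case $U$ misses the example. By Jensen's inequality, the prescriptions are met with probability
$$\mathbb E\,3^{-Z}\ge3^{-16\Psi/\beta}\ge e^{-18\Psi/\beta}.\qquad∎$$

We can now combine the two losses. Suppose that $R(U)\le6\alpha$. By Claim 7 and our choice of $\alpha$,
$$\Psi\le\frac{7200\,\alpha}{\beta^3pr}\le\frac{\beta\ell}{320}\le\frac{\beta\sqrt{pr}}{320}.$$
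By Claim 9 and $\gamma\le1/4$,
$$\mathrm{miss}(U)\ge\tfrac12e^{-18\ell/320}\ge\tfrac12\gamma^{1/4}\ge1.4\gamma.$$
Thus every $U$ has $R(U)>6\alpha$ or $\mathrm{miss}(U)\ge1.4\gamma$. Algorithm 1 rejects whenever its estimate is accurate, whatever the learner returns.

**Completeness.** Now suppose that the instance is satisfiable and the draw is balanced.

**Claim 10.** *With probability at least $9/10$, the set $U$ in Algorithm 1 satisfies $R(U)\le5\alpha$ and $\mathrm{miss}(U)\le1.01\gamma$.*

**Proof of Claim 10.** Restrict a satisfying assignment to each $S_i$. Let $U^*$ be the resulting $r$ labels, and let $h^*=\bigvee_{u\in U^*}\tau_u$. On a positive example, the labels of groups $i$ and $j$ in $U^*$ receive the same verdict, so one of their terms holds. Hence $P(h^*)\ge1/2$.

For every $J$, at most one $J$-equivalence class meets $U^*$, so $R(U^*)\le1$. No intended term holds on a penalty. Thus $E(h^*)\le\epsilon/4\le\epsilon P(h^*)$. The learner's promise is met, so with probability at least $9/10$ it returns an $h$ with
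$$P(h)\ge(1-\gamma)/2,\qquad E(h)\le\alpha\epsilon.$$

Consider a term of $h$ that is provable on some positive example and is not an intended term. By soundness of the proof system it is consistent, does not mention $c$, and contains no negated guard. There are two cases.

- It omits some guard $y_b$. Then it holds with probability at least $2^{-k}$ on a penalty of type $b$.
- It contains all the guards. Then its remaining literal is absent or of the form $\neg x_u$, so it holds on the penalty of type 0.

In either case $E(h)\ge1/(4k2^k)>\alpha\epsilon$, a contradiction.

So only intended terms contribute on positive examples, and
$$P(h)=\tfrac12\big(1-\mathrm{miss}(U)\big)+E(h).$$
This gives $\mathrm{miss}(U)\le\gamma+2\alpha\epsilon\le1.01\gamma$. From the exceptions, $\frac14(1-e^{-\epsilon R(U)})\le\alpha\epsilon$. Since $4\alpha\epsilon\le0.01$, we conclude that $R(U)\le5\alpha$. ∎

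Algorithm 1 accepts such a $U$ whenever its estimate is accurate.

**Running time.** Let $\Lambda=|\Sigma|^{6p^{1/q}K}$, so that $n\le r\Lambda+k=O(\Lambda)$. Take $K_0$ large enough that the draw is balanced with probability at least $0.99$, and that checking an assignment against all the tables takes time $O(\Lambda)$. Listing the labels then takes time $O(\Lambda^2)$.

We sample each $\phi_z$ only on restrictions of labels, and all verdicts are determined after $O(\log n)$ rounds in expectation. Generating an example or computing $R(U)$ therefore takes expected time $O(\Lambda^3)$. The biases of our coins are finitely many constants, which can be simulated with negligible total error. The overall expected time is
$$O(\Lambda^{a+3})\le O\big(|\Sigma|^{24ap^{1/q}K}\big).$$
Stopping at 100 times this bound leaves the success probability above $2/3$ in both cases. This proves the first part of Theorem 5.

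For the second part, take $q,\eta,\xi$ from Hypothesis 1, and set
$$p=\min\Big\{\frac\beta{16},\ \Big(\frac{\xi}{24a}\Big)^{q}\Big\},\qquad\kappa=\frac{\beta^4p}{3\cdot10^6}.$$
Then $\ell\le\kappa\sqrt r$ implies $\ell\le\sqrt{pr}$, and $\alpha=\kappa r\ell$. A learner with this blow-up and running time $O(n^a)$ would solve $\mathrm{GapCSP}(q,\eta)$ in time $O(|\Sigma|^{\xi K})$, contrary to the hypothesis. ∎
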